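\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\numberwithin{equation}{section}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Hd}{\mathcal{H}}
\newcommand{\II}{\mathcal{I}_{T_P:T}}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\TV}{TV}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{An Entropy Threshold for Conditional Confidence Intervals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Conditional confidence intervals are justified by assuming that the end of the
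sample reveals almost nothing about the estimation error. We ask when this is
true in a stationary first-order autoregression with coefficient $\beta\neq0$
and i.i.d.\ finite-variance innovations that need not have a density. The answer
involves the entropy rate $h$ of the multi-step forecast errors. Suppose the
innovation law is lattice, finitely supported, or not purely discrete. If
$h>\log(1/|\beta|)$, the least squares interval for the conditional mean, with
or without sample splitting, has asymptotically correct coverage given the last
$o(T)$ observations, even when the process is not strongly mixing. The condition
is also necessary for lattice innovations when $\beta$ is transcendental, and
for Poisson and negative binomial innovations when $\beta>0$ has no algebraic
conjugate on the unit circle. With centered Poisson(1) innovations, for
instance, the interval is conditionally valid at $\beta=0.4$ and $\beta=0.6$,
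but not at $\beta=0.5$.
\end{abstract}

\section{Introduction}

An interval for a conditional mean is computed from the same series on which it
conditions. For it to have a frequentist meaning, fixing the end of the sample
must leave the distribution of the estimation error nearly unchanged. Beutner,
Heinemann and Smeekes (2021), henceforth BHS, make this their weak dependence
condition (Assumption 3.c) and derive the conditional coverage of sample-split
intervals from it. In a stable autoregression the condition looks harmless,
since old innovations have a geometrically small effect on the last observation.
A small effect can still be visible, however: the last observation is a real
number, and old innovations are recorded in its later digits. We ask when the
estimation error can be read from those digits.

The dependence between estimator and terminal observation was studied by
Phillips (1979) for Gaussian innovations and by Gospodinov (2002) near a unit
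root; see also Kabaila (1999) and Kreiss (2016). BHS obtain their condition from
strong mixing. For the first-order autoregression, Beutner, Heinemann and
Smeekes (2019) verify it in this way for innovations with a strictly positive
density and a finite fourth moment. Discrete innovations destroy strong mixing,
as in the example of Andrews (1984). Econometric theory usually meets this
difficulty with near-epoch dependence or martingale approximation. The
conditional limit theorems of Dedecker and Merlev\`ede (2002) and Wu and
Woodroofe (2004), for example, then apply conditionally on the \emph{beginning}
of the sample. For the end of the sample one needs their hypotheses in reversed
time, where the dynamics expand. We know of no earlier work that determines when
conditional coverage survives in this situation.

This paper shows that there is a threshold. Let $h$ be the entropy rate of the
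multi-step forecast errors and let $\chi=\log(1/|\beta|)$. If $h>\chi$, the
standard and the sample-split least squares intervals are conditionally valid
(Theorem 1). This holds at every coefficient $0<|\beta|<1$, for innovation laws
that are lattice, finitely supported or not purely discrete. For finite supports
and $\beta$ outside a set of Hausdorff dimension zero, it extends to every
estimator with a martingale expansion (Theorem 2). If $h\le\chi$, conditional
coverage fails in two situations (Theorem 3). In the first, the last observation
determines the whole sample. In the second, which includes Poisson innovations
at all positive rational $\beta$ with $h\le\chi$, it determines a statistic that
is asymptotically correlated with the estimation error. Together these results
give necessary and sufficient conditions for several families of laws
(Corollary 1).

The comparison of $h$ with $\chi$ is familiar from Bernoulli convolutions, where
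it governs the dimension of the stationary law (Erd\H{o}s, 1939; Garsia, 1963).
For finitely supported innovations, this dimension equals $\min\{1,h/\chi\}$.
After work of Hochman (2014), Breuillard and Varj\'u (2019), Varj\'u (2019) and
Rapaport and Varj\'u (2024), the formula was established in general in the
preprints of OpenAI (2026) and Kittle and Kogler (2026). We claim no novelty for
it in that case. We need it also for unbounded lattice laws, for which we give a
direct proof, and we rely on the two preprints only for finite supports that are
not contained in a lattice. The dimension of the stationary law does not by
itself decide conditional coverage. With fair signs as innovations and
$\beta=1/2$, that law is uniform and yet the last observation reveals the entire
past. Our main step shows that a strict surplus of entropy hides any sufficiently
sparse periodic set of innovations. The bilinear form of the least squares score
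then turns this into a conditional central limit theorem.

Section 2 introduces the intervals and the entropy rate. Section 3 contains the
positive results and Section 4 the negative ones. Section 5 concludes. The
theorems are proved in Appendix A, and the lemmas and the corollary in
Appendix B.

\section{General Setup}

\subsection{The Model and the Intervals}

We consider the leading example of BHS,
\[
X_t=\beta X_{t-1}+\varepsilon_t,\qquad
\psi_{T+1}=\EE[X_{T+1}\mid X_T]=\beta X_T .
\]
Let $\hat\beta_n=\sum_{t=2}^nX_tX_{t-1}/\sum_{t=2}^nX_{t-1}^2$ and
$\hat\sigma_n^2=\max\{1-\hat\beta_n^2,0\}$. The estimation sample ends at $T_E$,
and we condition on $\II=\sigma(X_t:T_P\le t\le T)$. For $\gamma\in(0,1)$ and
$z_\gamma=\Phi^{-1}(1-\gamma/2)$, the interval for $\psi_{T+1}$ is
\begin{equation}\label{eq:int}
I_\gamma=\Big[\hat\beta_{T_E}X_T-\frac{z_\gamma\hat\sigma_{T_E}|X_T|}{\sqrt T}\,,\
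\hat\beta_{T_E}X_T+\frac{z_\gamma\hat\sigma_{T_E}|X_T|}{\sqrt T}\Big].
\end{equation}

\begin{assumption}(\emph{General Assumptions})
\begin{itemize}
\item[1.a] (\emph{Process}) $0<|\beta|<1$ and $\{X_t\}$ is the stationary solution;
\item[1.b] (\emph{Innovations}) $\{\varepsilon_t\}$ is i.i.d.\ with mean zero and
variance $\sigma^2\in(0,\infty)$;
\item[1.c] (\emph{Rates}) $T_E,T_P\le T$ are deterministic, $T_E/T\to1$ and $T_P/T\to1$.
\end{itemize}
\end{assumption}

The choice $T_E=T$ gives the standard interval, and $T_E<T_P$ the sample-split
interval of BHS. With $T_P=T$ we condition on the last observation alone or,
equivalently, on the target $\psi_{T+1}$. Under Assumption 1 the unconditional
coverage of $I_\gamma$ always tends to $1-\gamma$.

\begin{definition}(\emph{Conditional Validity})
The interval $I_\gamma$ is \emph{conditionally valid} if
$\PP[I_\gamma\ni\psi_{T+1}\mid\II]\overset{p}{\to}1-\gamma$.
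\end{definition}

As in BHS, two sequences of conditional laws \emph{merge in probability} if their
bounded Lipschitz distance tends to zero in probability.

\subsection{The Entropy of Forecast Errors}

We write $H$ for Shannon entropy, with $H=\infty$ for a law that is not purely
discrete, and $\MI$ for mutual information. Logarithms are natural. The $n$-step
forecast error is $X_n-\beta^nX_0=\sum_{k<n}\beta^k\varepsilon_{n-k}$, and its
entropy is subadditive in $n$.

\begin{definition}(\emph{Entropy Rate and Forgetting Rate})
\[
h=\lim_{n\to\infty}\frac1nH(X_n-\beta^nX_0),\qquad \chi=\log(1/|\beta|).
\]
\end{definition}

Always $h\le H(\varepsilon_0)$. For discrete innovations, equality holds if there
are \emph{no overlaps}, meaning that for each $n$ different innovation paths of
length $n$ give different forecast errors. A law is \emph{lattice} if it is
supported on $c+s\Z$ for some $c\in\R$ and $s>0$. A lattice law with finite
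variance has finite entropy.

\begin{example}
Let $\varepsilon_t=\pm1$ with equal probabilities. An overlap makes $\beta$ a
root of a nonzero polynomial with coefficients in $\{-1,0,1\}$. This is
impossible if $\beta$ is rational or transcendental, so that $h=\log2$ in these
cases.
\end{example}

\begin{example}
Let $\varepsilon_t=\xi_t-\EE\xi_t$ with integer-valued $\xi_t$, and let
$\beta=p/q$ in lowest terms. Put $Y_n=\sum_{k<n}\beta^k\xi_k$. Since
$q^{n-1}Y_n\equiv p^{n-1}\xi_{n-1}$ modulo $q$, we have
$H(Y_n)-H(Y_{n-1})=\MI(\xi_{n-1};Y_n)\ge H(\xi_0\bmod q)$. Hence
\begin{equation}\label{eq:mod}
h\ge H(\xi_0\bmod q).
\end{equation}
\end{example}

\begin{remark}\label{rem:mix}
With discrete innovations, $\{X_t\}$ is never strongly mixing. Let $\varphi_n$
and $\varphi$ be the characteristic functions of $X_n-\beta^nX_0$ and $X_0$. The
covariance of $e^{iuX_n}$ and $e^{iu\beta^nX_0}$ has modulus
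$|\varphi_n(u)|\,(1-|\varphi(u\beta^n)|^2)$. The first factor is almost periodic,
so it is arbitrarily close to one on sets of positive density. The law of $X_0$
has no atoms, by L\'evy's theorem on infinite convolutions, so the second factor
tends to one in density by Wiener's lemma. The supremum over $u$ is therefore one
for every $n$.
\end{remark}

\section{Asymptotic Justification}

\subsection{The Least Squares Interval}

\begin{assumption}(\emph{Innovation Law}) The law of $\varepsilon_0$ satisfies at
least one of the following.
\begin{itemize}
\item[2.a] It is not purely discrete;
\item[2.b] it is lattice;
\item[2.c] it has finite support.
\end{itemize}
\end{assumption}

The only laws excluded are the discrete ones whose support is infinite and not
contained in a lattice. Under Assumption 2.a we have $h=\infty$, so the entropy
condition in the next theorem is automatic.

\begin{theorem}[Conditional Coverage above the Threshold]
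Under Assumptions 1 and 2, suppose that $h>\chi$. Then the conditional law of
$\sqrt T(\hat\beta_{T_E}-\beta)$ given $\II$ merges in probability with
$N(0,1-\beta^2)$, and $I_\gamma$ is conditionally valid for every
$\gamma\in(0,1)$.
\end{theorem}

In particular, Assumption 3.c of BHS holds, although by Remark \ref{rem:mix} it
cannot come from strong mixing when the innovations are discrete. No density is
required of the innovations or of the stationary law, and no gap is needed
between $T_E$ and $T_P$.

The proof starts from the identity $\MI(\varepsilon_T;X_T)=\min\{h,\chi\}$ of
Lemma \ref{lem:formula}. The last observation can store at most $\chi$ units of
information per period. When $h>\chi$, the innovations still fill this capacity
after two residue classes of dates have been removed. The innovations in one of
these classes are then nearly unpredictable from $X_T$, even given all those in
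the other. This is what is needed to control the sums
$\sum_t\varepsilon_t\varepsilon_{t-j}$ that make up the score.

\subsection{Other Estimators}

The argument just described does not cover statistics with a linear term, such as
an estimated intercept. These can be handled at the cost of an exceptional set of
coefficients.

\begin{assumption}(\emph{Martingale Expansion})
The estimator $\hat\theta_n$, computed from $X_1,\dots,X_n$, satisfies
\[
\sqrt n(\hat\theta_n-\theta_0)
=\frac1{\sqrt n}\sum_{t=1}^ng(\varepsilon_t,\varepsilon_{t-1},\dots)+o_p(1),
\]
where the summands are square-integrable martingale differences, in the
filtration of the innovations, with covariance matrix $\Upsilon_0$.
\end{assumption}

\begin{theorem}[General Estimators]
Let $\varepsilon_0$ have finite support. There is a set
$\mathcal E\subset(-1,1)$ of Hausdorff dimension zero, depending only on this
support, with the following property. If Assumptions 1 and 3 hold,
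$\beta\notin\mathcal E$ and $H(\varepsilon_0)>\chi$, then the conditional law of
$\sqrt T(\hat\theta_{T_E}-\theta_0)$ given $\II$ merges in probability with
$N(0,\Upsilon_0)$.
\end{theorem}

\section{Failure of Conditional Coverage}

We now turn to $h\le\chi$. Without overlaps, the last observation reveals the
past completely. With overlaps it does not, and we have to show that the part it
reveals is relevant for least squares. We do so for the following class.

\begin{assumption}(\emph{Count Innovations and an Algebraic Coefficient})
\begin{itemize}
\item[4.a] (\emph{Law}) $\varepsilon_0=\xi-\EE\xi$, where $\xi$ takes values in
$\{0,1,2,\dots\}$ and its generating function $G(z)=\EE z^\xi$ has no zero with
$|z|\le1$;
\item[4.b] (\emph{Coefficient}) $\beta\in(0,1)$ is algebraic, and its minimal
polynomial has no root of modulus one.
\end{itemize}
\end{assumption}

Assumption 4.a holds for Poisson and negative binomial laws, and for binomial
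laws with success probability below $1/2$. Assumption 4.b holds for every
rational $\beta\in(0,1)$. It also holds when $1/\beta$ is a \emph{Pisot number},
that is, an algebraic integer greater than one whose other conjugates lie in the
open unit disc. The integers $2,3,\dots$ and the golden ratio are examples.

\begin{theorem}[Failure at and below the Threshold]
Under Assumptions 1 and 2, suppose that $h\le\chi$.
\begin{enumerate}
\item If there are no overlaps, then $X_T$ determines $X_1,\dots,X_T$ almost
surely. Every interval computed from the data has conditional coverage zero or
one given $\II$.
\item If Assumption 4 holds, then for every $\gamma\in(0,1)$ the conditional
coverage $\PP[I_\gamma\ni\psi_{T+1}\mid\II]$ does not converge in probability to
a constant.
\end{enumerate}
\end{theorem}

The theorem applies to every choice of $T_E$ and $T_P$ in Assumption 1.c. No gap
of length $o(T)$ between the two subsamples repairs the failure.

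\begin{corollary}[Necessary and Sufficient Conditions]
Let Assumption 1 hold and fix $\gamma\in(0,1)$.
\begin{enumerate}
\item For lattice innovations and transcendental $\beta$, the interval $I_\gamma$
is conditionally valid if and only if $H(\varepsilon_0)>\log(1/|\beta|)$.
\item Under Assumption 4.a, let $\beta$ be transcendental or satisfy
Assumption 4.b. Then $I_\gamma$ is conditionally valid if and only if $h>\chi$.
\item Under Assumption 4.a, $I_\gamma$ is not conditionally valid if $1/\beta$ is
a Pisot number.
\end{enumerate}
\end{corollary}

\noindent\textbf{Example 1.} (\emph{continued}) With fair signs and rational or
transcendental $\beta$, the interval is conditionally valid if and only if
$|\beta|>1/2$.

\medskip\noindent\textbf{Example 2.} (\emph{continued}) Let $\xi_t$ be Poisson
and $\beta=p/q\in(0,1)$. If $p=1$, the interval fails for every Poisson mean. If
$p\ge2$, it is valid for all large means, because the bound \eqref{eq:mod} tends
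to $\log q>\chi$. For mean one, every residue class modulo $5$ has probability
below $0.38$, so $H(\xi_0\bmod5)>\log(5/2)$. The interval is thus valid at
$\beta=2/5$ and $\beta=3/5$, and invalid at $\beta=1/2$.

\begin{remark}\label{rem:crit}
The condition on $G$ cannot simply be dropped. Let $\beta=1/2$ and let $\xi$ be
binomial with two trials. Then $h\le\chi$ for every success probability, and the
interval fails when that probability is below $1/2$. When it equals $1/2$, the
interval is conditionally valid; see Appendix B.2.
\end{remark}

\section{Conclusion}

Geometric forgetting does not by itself justify a conditional confidence
interval, and strong mixing is not necessary for it. In the families of
Corollary 1, the least squares interval is justified exactly when the forecast
errors accumulate entropy faster than the autoregression contracts. For count
innovations this makes validity depend on the arithmetic of the coefficient.

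The analysis has three limitations. First, we leave open the case $h\le\chi$ with
overlaps when Assumption 4 fails, and Remark \ref{rem:crit} shows that the answer
is not always negative there. Second, the proofs use the additive structure of
the first-order autoregression and do not cover GARCH or integer-valued
autoregressions. Third, we condition on exact observations, as BHS do. The
negative results concern this notion of coverage and say nothing about
conditioning on rounded values.

\appendix

\section{Lemmas and Proofs of Theorems}

Assumption 1 is in force throughout. Constants $C$ may change from line to line,
$\TV$ is total variation distance, and $\Hd$ is differential entropy. The
variable $U$ is uniform on $[-1/2,1/2]$ and independent of everything else.

We count time backwards from $T_P$. Put
\[
e_k=\varepsilon_{T_P-k},\qquad
Z_k=X_{T_P-k}=\sum_{j\ge0}\beta^je_{k+j},\qquad
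S_n=\sum_{k=0}^{n-1}e_kZ_{k+1}.
\]
The joint law of these variables does not depend on $T$. The terms of $S_n$ are
orthogonal with variance $\tau^2=\sigma^4/(1-\beta^2)$. By the ergodic theorem
and Assumption 1.c,
\begin{equation}\label{eq:t}
t_T:=\frac{\sqrt T(\hat\beta_{T_E}-\beta)}{\hat\sigma_{T_E}}
=\frac{S_{T_P}}{\tau\sqrt{T_P}}+o_p(1).
\end{equation}
Since $X_T\ne0$ almost surely, $I_\gamma$ covers $\psi_{T+1}$ exactly when
$|t_T|\le z_\gamma$, outside an event of vanishing probability. Moreover, $\II$ is
generated by $Z_0$ and by innovations independent of $(e_k)_{k\ge0}$. For
functions of $(e_k)_{k\ge0}$, conditioning on $\II$ is therefore the same as
conditioning on $Z_0$. An $o_p(1)$ term does not affect merging in probability,
because conditional expectation is a contraction in $L^1$.

We also use more general series. For $0<|b|<1$ and i.i.d.\ square-integrable
$(\zeta_k)_{k\in\Z}$, write $\rho=|b|$, $\zeta_{<n}=(\zeta_0,\dots,\zeta_{n-1})$
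and
\[
Z^\zeta=\sum_{k\ge0}b^k\zeta_k,\qquad
\iota(\zeta,b)=\MI(\zeta_0;Z^\zeta),\qquad
h(\zeta,b)=\lim_n\frac1nH\Big(\sum_{k=0}^{n-1}b^k\zeta_k\Big).
\]
Finally let $f(r)=\Hd(Z^\zeta+rU)$ for $r>0$.

\subsection{Lemmas}

\begin{lemma}\label{lem:info}
We have $\MI(\zeta_{<n};Z^\zeta)=n\,\iota(\zeta,b)$ and
\[
\lim_{r\to0}\frac{f(r)}{\log(1/r)}=\frac{\iota(\zeta,b)}{\log(1/\rho)}-1\le0 .
\]
\end{lemma}

\begin{lemma}\label{lem:bands}
Fix $K\ge1$. For $n\ge2$, let $\mathcal P_n$ be the set of nonzero integer
polynomials of degree less than $n$ with coefficients bounded by $2K$. There is
$C=C(\beta,K)$ such that the numbers $\log|P(\beta)|$, for $P\in\mathcal P_n$ with
$P(\beta)\neq0$, are covered by at most $C$ intervals of length $Cn\log n$.
\end{lemma}

\begin{lemma}\label{lem:formula}
Let Assumption 2 hold. For $M\ge1$ and nonempty $A\subseteq\{0,\dots,M-1\}$, put
$b=\beta^M$ and $\zeta_i=\sum_{a\in A}\beta^ae_{iM+a}$. Then
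$\iota(\zeta,b)=\min\{h(\zeta,b),M\chi\}$. In particular,
$\MI(e_0;Z_0)=\min\{h,\chi\}$.
\end{lemma}

\begin{lemma}\label{lem:mask}
Suppose $\iota(\zeta,b)=\log(1/\rho)$. Let $(x_i)$ be i.i.d., centered,
square-integrable and independent of $(\zeta_i)$. For $c\in\R$, put
$Z^*=\sum_{i\ge0}b^i(\zeta_i+cx_i)$. Then
$\sum_{i<n}\|\EE[x_i\mid Z^*]\|_2^2=o(n)$.
\end{lemma}

\begin{lemma}\label{lem:clt}
Let $g_k=g(e_k,e_{k+1},\dots)$ be square-integrable random vectors with
covariance matrix $\Upsilon$ and $\EE[g_0\mid e_1,e_2,\dots]=0$. Put
$G_n=\sum_{k<n}g_k$. If $\|\EE[G_n\mid Z_0]\|_1=o(\sqrt n)$, then the conditional
law of $G_n/\sqrt n$ given $Z_0$ merges in probability with $N(0,\Upsilon)$.
\end{lemma}

For the last two lemmas let Assumption 4 hold. Let $P(z)=\sum_{j=0}^dp_jz^j$ be
the primitive integer minimal polynomial of $\beta$. It acts on real two-sided
sequences by $(Pw)_k=\sum_jp_jw_{k+j}$. Since $P$ has no root on the unit circle,
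this operator has an inverse on $\ell^\infty(\Z)$, which is convolution with an
exponentially decaying sequence. Define
\[
\mathcal W=\{2\pi P^{-1}m:\ m\in\Z^\Z\text{ finitely supported}\}.
\]
This set is countable and shift invariant, and its elements decay exponentially.
Modulo $2\pi$ they are homoclinic points in the sense of Lind and Schmidt (1999).
With $\phi(x)=\EE e^{ix\varepsilon_0}$ and $\lambda=\EE\xi>0$, put
\[
u(x)=\frac{\EE[\varepsilon_0e^{ix\varepsilon_0}]}{\phi(x)}
=\frac{e^{ix}G'(e^{ix})}{G(e^{ix})}-\lambda,\qquad
B(w)=\sum_{s<t}\beta^{t-s}u(w_s)u(w_t).
\]
The function $u$ is $2\pi$-periodic and Lipschitz, with $u(0)=0$. Hence $B$ is
well defined and Lipschitz on $\ell^1(\Z)$.

\begin{lemma}\label{lem:char}
If $h\le\chi$, then for every $w\in\mathcal W$ the variable
$\exp(i\sum_{k\ge0}w_ke_k)$ is almost surely a function of $Z_0$.
\end{lemma}

\begin{lemma}\label{lem:B}
There is $w\in\mathcal W$ with $B(w)\ne0$.
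\end{lemma}

\subsection{Proofs of Theorems}

\noindent\textbf{Proof of Theorem 1.}
By \eqref{eq:t} and Lemma \ref{lem:clt}, it suffices to prove
$\|\EE[S_n\mid Z_0]\|_2=o(\sqrt n)$. Write
\[
S_n=\sum_{j\ge1}\beta^{j-1}Q_{n,j},\qquad Q_{n,j}=\sum_{k<n}e_ke_{k+j}.
\]
As $\|Q_{n,j}\|_2=\sigma^2\sqrt n$, dominated convergence reduces the claim to
$\|\EE[Q_{n,j}\mid Z_0]\|_2=o(\sqrt n)$ for each fixed $j$.

Take $M>j+2$. In the discrete case, take it so large that
$Mh-2H(\varepsilon_0)>M\chi$. Fix $a\in\{0,\dots,M-1\}$ and let
$a'=(a+j)\bmod M$, so that $a'\ne a$. Let $A$ consist of the other $M-2$
residues, and define $b$ and $\zeta_i$ as in Lemma \ref{lem:formula}. In the
discrete case, subadditivity gives
\[
H\Big(\sum_{k<nM}\beta^ke_k\Big)\le H\Big(\sum_{i<n}b^i\zeta_i\Big)+2nH(\varepsilon_0),
\]
so $h(\zeta,b)>M\chi$. Under Assumption 2.a, $h(\zeta,b)=\infty$. In both cases
Lemma \ref{lem:formula} yields $\iota(\zeta,b)=\log(1/\rho)$.

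Put $y_i=e_{iM+a}$ and $x_i=e_{iM+a'}$, and let
\[
Z^*=Z_0-\beta^a\sum_{i\ge0}b^iy_i=\sum_{i\ge0}b^i(\zeta_i+\beta^{a'}x_i).
\]
The terms of $Q_{n,j}$ with $k\equiv a$ modulo $M$ add up to
$Q=\sum_{i<n'}y_ix_{i+\nu}$, for some $n'\le n$ and a fixed $\nu\in\{0,1\}$. The
sequence $y$ is independent of $(x,Z^*)$, so
\[
\EE[Q\mid Z^*,y]=\sum_{i<n'}y_i\,\EE[x_{i+\nu}\mid Z^*].
\]
Because $Z_0$ is a function of $(Z^*,y)$, Lemma \ref{lem:mask} gives
\[
\|\EE[Q\mid Z_0]\|_2^2\le\sigma^2\sum_{i<n'}\|\EE[x_{i+\nu}\mid Z^*]\|_2^2=o(n).
\]
Summing over the $M$ values of $a$ completes the proof. \qed

\bigskip\noindent\textbf{Proof of Theorem 2.}
We use Theorem A of Shmerkin and Solomyak (2016) with a one-dimensional
parameter. Suppose that a contraction ratio and finitely many digits depend
real-analytically on the parameter, and that any two distinct infinite digit
sequences give different sums for some parameter value. Then, outside a parameter
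set of Hausdorff dimension zero, the i.i.d.\ digit series is absolutely
continuous for all positive weights whose entropy exceeds the logarithm of the
inverse absolute contraction ratio.

Apply this, with parameter $\beta$ in $(0,1)$ or $(-1,0)$, to each series
$Z^\zeta$ of Lemma \ref{lem:formula}. Distinct digit sequences give distinct power
series in $\beta$, so the hypothesis holds. Let $\mathcal E$ be the countable
union, over $M$ and $A$, of the exceptional sets. For $\beta\notin\mathcal E$,
the variable $Z^\zeta$ has a density whenever $|A|H(\varepsilon_0)>M\chi$.

Let $g_k=g(e_k,e_{k+1},\dots)$. As in \eqref{eq:t},
$\sqrt T(\hat\theta_{T_E}-\theta_0)=G_{T_P}/\sqrt{T_P}+o_p(1)$. We verify the
hypothesis of Lemma \ref{lem:clt} coordinatewise, so we take $g$ scalar with
variance at most one. Put $g_k^{(d)}=\EE[g_k\mid e_k,\dots,e_{k+d-1}]$. The
differences $g_k-g_k^{(d)}$ are orthogonal, and their common norm tends to zero
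as $d\to\infty$. It therefore suffices to treat $g^{(d)}$ for fixed $d$.

Choose $M$ with $(M-d)H(\varepsilon_0)>M\chi$. Fix a residue $a$, and let $A$ be
the complement of $\{a,\dots,a+d-1\}$ modulo $M$. For fixed $k_0$, let $F_n$ be
the sum of the $g_k^{(d)}$ over $k_0\le k<n$ with $k\equiv a$. Write
$Z_0=W+\Delta$, where $\Delta$ collects the terms $\beta^ke_k$ with $k\ge k_0$ and
$k\bmod M\notin A$. Then $|\Delta|\le C|\beta|^{k_0}$. Also $W$ is independent of
$(F_n,\Delta)$ and contains $Z^\zeta$ as an independent summand. Since
$\EE F_n=0$, every measurable $\ell$ with $|\ell|\le1$ satisfies
\[
|\EE[\ell(Z_0)F_n]|=|\EE[(\ell(W+\Delta)-\ell(W))F_n]|
\le2\sqrt n\sup_{|x|\le C|\beta|^{k_0}}\TV(Z^\zeta+x,Z^\zeta).
\]
The supremum tends to zero as $k_0\to\infty$, because $Z^\zeta$ has a density.
The terms with $k<k_0$ contribute $O(1)$. Sum over $a$, and let first $n$ and
then $k_0$ tend to infinity. \qed

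\bigskip\noindent\textbf{Proof of Theorem 3.}
Consider the first statement. As $h$ is finite, the innovations are discrete.
Without overlaps, Lemma \ref{lem:formula} gives
$\MI(\varepsilon_T;X_T)=h=H(\varepsilon_T)$. Thus $X_T$ determines
$\varepsilon_T$, and hence $X_{T-1}=(X_T-\varepsilon_T)/\beta$. Iterating proves
the claim.

Consider the second statement. Take $w$ from Lemma \ref{lem:B} and put
\[
F_l=\exp\Big(i\sum_{k\in\Z}w_{k-l}e_k\Big),\qquad
\tilde F_l=\exp\Big(i\sum_{k\ge0}w_{k-l}e_k\Big).
\]
Each $\tilde F_l$ is a function of $Z_0$ by Lemma \ref{lem:char}, and
$\sum_{l\ge0}\|F_l-\tilde F_l\|_2<\infty$. The stationary sequence
$(e_lZ_{l+1},F_l)$ can be approximated in $L^2$ by functions of
$e_{l-m},\dots,e_{l+m}$, with an error exponentially small in $m$. By the central
limit theorem for such sequences (Billingsley, 1968, Thm.~21.1) and the
Cram\'er--Wold device,
\[
\frac1{\sqrt n}\Big(S_n,\ \sum_{l<n}(\tilde F_l-\EE F_0)\Big)
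\]
has a centered, jointly Gaussian limit. The limiting covariance between the two
entries is
\[
\sum_{k\in\Z}\EE[e_kZ_{k+1}F_0]
=\sum_{s<t}\beta^{t-s-1}\EE[e_se_tF_0]
=\frac{B(w)}\beta\prod_{k\in\Z}\phi(w_k).
\]
This is nonzero, since $\phi$ has no zeros and $\sum_k|1-\phi(w_k)|<\infty$.

Take the real or the imaginary part of the second entry. By \eqref{eq:t} we
obtain $\II$-measurable variables $R_T$ with $(t_T,R_T)\overset d\to(N,R)$, where
$N$ is standard normal and $(N,R)$ is Gaussian with nonzero correlation. If the
conditional coverage converged in probability to a constant, then testing against
bounded continuous functions of $R_T$ would show that $\{|N|\le z_\gamma\}$ is
independent of $R$. But this event has positive probability, whereas
$\PP[|N|\le z_\gamma\mid R=x]\to0$ as $|x|\to\infty$. \qed

\section{Additional Proofs}

\subsection{Proofs of Lemmas}

\noindent\textbf{Proof of Lemma \ref{lem:info}.}
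This is a form of the projection entropy formula of Feng and Hu (2009). Given
$\zeta_{<k}$, the variable $Z^\zeta$ is an invertible affine function of
$\sum_{j\ge0}b^j\zeta_{k+j}$. Hence
$\MI(\zeta_k;Z^\zeta\mid\zeta_{<k})=\iota(\zeta,b)$, and the chain rule gives the
first claim. Next,
\[
\MI(\zeta_0;Z^\zeta+rU)=f(r)-f(r/\rho)+\log(1/\rho).
\]
The left side is at most $\iota(\zeta,b)$ by data processing. By lower
semicontinuity of mutual information under weak convergence, it therefore tends
to $\iota(\zeta,b)$ as $r\to0$. The finite variance gives $\log r\le f(r)\le C$
for $r\le1$. Summing the increments of $f$ along geometric sequences yields the
stated limit, and the upper bound on $f$ shows that it is not positive. \qed

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:bands}.}
The two ingredients, a bound on the number of zeros and the separation of zeros,
are used similarly by Breuillard and Varj\'u (2019) and Rapaport and Varj\'u
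(2024). Fix $|\beta|<r_1<r_2<1$ and write $P=z^lQ$ with $Q(0)\neq0$. Then
$|Q(0)|\ge1$, and $|Q|\le C$ on $|z|\le r_2$. By Jensen's formula, $Q$ has at most
$C$ zeros $z_i$ in $|z|\le r_1$, counted with multiplicity. The quotient
$R=Q/\prod_i(z-z_i)$ is bounded by a constant on $|z|\le r_2$, has no zero in
$|z|\le r_1$, and satisfies $|R(0)|\ge1$. Harnack's inequality, applied to
$\log C-\log|R|$, gives $|R(\beta)|\ge1/C$. Consequently
\[
\log|P(\beta)|=\sum_i\log|\beta-z_i|+O(n).
\]
By Mahler (1964), distinct zeros of a square-free integer polynomial of degree
$D$ and Mahler measure $\mathsf M$ are at least
$D^{-(D+2)/2}\mathsf M^{-(D-1)}$ apart. Apply this to the square-free part of a
product of two members of $\mathcal P_n$, for which $D\le2n$ and
$\mathsf M\le(2Kn)^2$. Distinct zeros of members of $\mathcal P_n$ are then at
least $e^{-Cn\log n}$ apart. So at most one such zero, say $\eta$, is closer to
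$\beta$ than half this distance. It follows that
$\log|P(\beta)|=j\log|\beta-\eta|+O(n\log n)$ for an integer $0\le j\le C$. The
first term is absent if there is no such $\eta$, or if $\eta=\beta$. \qed

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:formula}.}
Abbreviate $Z=Z^\zeta$ and $\iota=\iota(\zeta,b)$, and note that
$\log(1/\rho)=M\chi$. For a finite interval $J\subset\Z$, put
$Y_J=\sum_{k\in J}b^k\zeta_k$. By Lemma \ref{lem:info}, $\iota\le M\chi$ and
\begin{equation}\label{eq:Ni}
N\iota=\MI(Y_{[0,N)};Z)\le H(Y_{[0,N)}).
\end{equation}
So only the lower bound on $\iota$ needs proof.

Under Assumption 2.c we use known results. By Lemma \ref{lem:info},
$\iota/(M\chi)$ is the entropy dimension of the law of $Z$. This law is exact
dimensional (Feng and Hu, 2009), so its entropy and Hausdorff dimensions agree.
For finitely supported digits, the latter equals
$\min\{1,h(\zeta,b)/\log(1/\rho)\}$ (OpenAI, 2026; Kittle and Kogler, 2026).

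For Assumptions 2.a and 2.b we argue directly. The idea of adding up local
variances from disjoint groups of digits is taken from Kittle and Kogler (2025).
In the lattice case, rescale so that the values of $e_0$ differ by integers.
Define
\[
v(J)=\sup\EE\big[|Y-Y'|\,\one\{|Y-Y'|\le1\}\big],
\]
where the supremum runs over all pairs such that both $Y$ and $Y'$ have the law
of $Y_J$. Let $V$ be the supremum of $\sum_iv(J_i)$ over finite families of
disjoint intervals. We show that $V=\infty$ implies $\iota=M\chi$, that
$V=\infty$ under Assumption 2.a, and that $V<\infty$ implies
$\iota\ge h(\zeta,b)$ under Assumption 2.b.

\medskip\emph{Step 1: if $V=\infty$, then $\iota=M\chi$.}
Fix a large integer $L$. For pairs $(Y_i,Y_i')$ attached to disjoint intervals
$J_i$, put $\Delta_i=Y_i-Y_i'$. Then
\[
\sum_i\EE\big[|\Delta_i|\one\{|\Delta_i|\le1\}\big]
\le\sum_{j\ge0}\rho^j\sum_i\PP[\rho^{j+1}<|\Delta_i|\le\rho^j].
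\]
For a suitable family, one of the inner sums on the right is therefore at least
$2L$. Multiplying by $b^{-j}$ shifts all intervals by $-j$, so we may assume
$j=0$. Take the pairs independent of each other.

For all large $n$, the variable $b^{-n}Z$ has the law of $\sum_iY_{J_i}$ plus an
independent remainder. Each $Y_{J_i}$ has the law of
$\frac12(Y_i+Y_i')+\frac12s_i\Delta_i$, with an independent fair sign $s_i$. By
Chebyshev's inequality, at least $L$ indices satisfy $\rho<|\Delta_i|\le1$ with
probability at least $1-2/L$. On this event, condition on everything except the
signs of the first $L$ such indices. The conditional law is a translate of the
law of $W=\sum_{l\le L}s_ld_l$, with $\rho/2<d_l\le1/2$.

The $L^1$ Berry--Esseen bound (Chen, Goldstein and Shao, 2011, Ch.~4) couples $W$
with a normal variable $W'$ of the same variance so that $\EE|W-W'|\le C$. This
variance is at least $\rho^2L/4$. Since $\TV(x+rU,y+rU)\le|x-y|/r$,
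\[
\TV(W+rU,\,W+rU+r)\le\frac Cr+\frac{Cr}{\sqrt L}\le CL^{-1/4}
\qquad\text{for }L^{1/4}\le r\le L^{1/4}/\rho .
\]
Put $\delta(r)=\TV(Z+rU,Z+rU+r)$. Averaging over the conditioning and rescaling by
$b^n$ gives $\delta(r)\le CL^{-1/4}+2/L$ for all small $r$. As $L$ is arbitrary,
$\delta(r)\to0$ when $r\to0$.

Let $s$ be an independent fair sign. Then $rU+rs/2$ has the law of $2rU$, so
\[
0\le f(2r)-f(r)=\MI(s;Z+rU+rs/2)\le\delta(r)\log2 .
\]
Hence $f(2^{-k})=o(k)$, and Lemma \ref{lem:info} gives $\iota=M\chi$.

\medskip\emph{Step 2: random partitions.}
For each $m\ge0$, partition $\R$ into intervals of length $\rho^m$, using
independent uniformly random shifts. Let $Y=Y_{[0,N)}$, and let $D_m$ be the cell
of the $m$th partition containing $Y$. All entropies below are conditional on the
shifts. Let $\mathcal L$ be a discrete function of the innovations. Given
$\mathcal L$, the $m$th shift and $D_m$, draw a conditionally independent copy
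$Y'$ of $Y$. Then $|Y-Y'|\le\rho^m$, and the pair is independent of the next
shift. Since $b^{-m}Y$ has the law of $Y_{[-m,N-m)}$,
\begin{equation}\label{eq:q}
q_m:=\PP[Y'\notin D_{m+1}]\le\rho^{-m-1}\EE|Y-Y'|\le\rho^{-1}v([-m,N-m)).
\end{equation}

\medskip\emph{Step 3: under Assumption 2.a, $V=\infty$.}
Suppose $V<\infty$. Take $N=1$ and $\mathcal L$ constant, and let $\mu$ be the law
of $Y=\zeta_0$. Then $\sum_mq_m<\infty$ by \eqref{eq:q}. Here $q_m=\EE[1-p_m]$,
where $p_m=\mu(D_m\cap D_{m+1})/\mu(D_m)$ is almost surely positive. Therefore
$\prod_mp_m>0$ almost surely. As $\mu(D_{m+1})\ge p_m\mu(D_m)$, it follows that
$\inf_m\mu(D_m)>0$. So $Y$ is almost surely an atom of $\mu$. A sum of
independent variables is purely discrete only if every summand is, which
contradicts Assumption 2.a.

\medskip\emph{Step 4: under Assumption 2.b, $V<\infty$ implies
$\iota\ge h(\zeta,b)$.}
Fix $K\ge1$ and let $\mathcal L=(e_k\one\{|e_k|>K\})_{0\le k<MN}$. Then
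$H(\mathcal L)\le MN\eta_K$, where $\eta_K=H(e_0\one\{|e_0|>K\})\to0$ as
$K\to\infty$. We claim that
\begin{equation}\label{eq:hidden}
H(Y\mid\mathcal L,D_N)=o(N)\quad\text{along a subsequence.}
\end{equation}
This suffices. Indeed, the indices of the cells of the $N$th partition containing
$Y$ and $Z$ differ by an integer with bounded second moment, so
$H(D_N\mid Z)=O(1)$. By \eqref{eq:Ni}, along the subsequence,
\[
N\iota=H(Y)-H(Y\mid Z)\ge H(Y)-MN\eta_K-o(N).
\]
Divide by $N$, and let first $N$ and then $K$ tend to infinity.

To prove \eqref{eq:hidden}, put $a_m=H(D_{m+1}\mid\mathcal L,D_m)$. Given
$\mathcal L$, two possible values of $Y$ differ by zero or by $P(\beta)$ with
$P\in\mathcal P_{MN}$. So a sufficiently fine cell determines $Y$, and the chain
rule gives
\[
H(Y\mid\mathcal L,D_N)\le\sum_{m\ge N}a_m .
\]
Let $\Lambda(x)=x(1+\log(1/x))$ for $0\le x\le1$ and $\Lambda(x)=1$ for $x>1$.
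This function is nondecreasing and concave. A cell of one partition meets at most
$1/\rho+2$ cells of the next, so Fano's inequality gives $a_m\le C\Lambda(q_m)$.

By Lemma \ref{lem:bands}, the numbers $\log|P(\beta)|/\log\rho$ lie in at most $C$
intervals of length $CN\log N$, which we call bands. If $m$ is at distance $d>0$
from the bands, then $|Y-Y'|\le\rho^{m+d}$ and $q_m\le\rho^{d-1}$. The indices
outside the bands thus contribute $O(1)$ to $\sum_ma_m$. The indices
$N\le m\le N+\sqrt N$ contribute $O(\sqrt N)$.

It remains to treat $m>N+\sqrt N$ in one band. Define $V(m)$ like $V$, but using
only intervals contained in $[-m,\infty)$. This is a bounded nondecreasing
function, so $\kappa(\{m\})=V(m)-V(m-1)$ defines a finite measure on the positive
integers. The interval $[-m,N-m)$ can be added to any family counted in $V(m-N)$.
Hence $v([-m,N-m))\le V(m)-V(m-N)$, and \eqref{eq:q} gives
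\begin{equation}\label{eq:am}
a_m\le C\Lambda\big(\kappa((m-N,m])\big).
\end{equation}
Put $N_j=2^{j^2}$ and
\[
\pi_j=(\kappa\otimes\kappa)\{(x,y):N_j\le|x-y|\le jN_j\log N_j\}.
\]
These sets are disjoint for large $j$, so $\sum_j\pi_j<\infty$. In particular,
$\pi_j\le1/j$ for infinitely many $j$. We take $N=N_j$ along these $j$.

The intervals $(m-N,m]$ under consideration lie in an interval
$I\subset(\sqrt N,\infty)$ of length $O(N\log N)$. Its mass $t=\kappa(I)$ tends to
zero, because $\kappa$ is finite. If $t=0$ there is nothing to prove. Otherwise
let $x_0$ be a median of $\kappa$ on $I$, and put
$s=\kappa\{x\in I:|x-x_0|\ge N\}$. Pairing each such $x$ with the points on the
other side of the median shows that $st/2\le\pi_j$ for large $j$. As $s\le t$, we
get $s\le\sqrt{2/j}$.

At most $3N$ of the intervals $(m-N,m]$ meet $(x_0-N,x_0+N)$. By \eqref{eq:am},
they contribute at most $CN\Lambda(t)=o(N)$. There are at most $CN\log N$ others,
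and their $\kappa$-masses add up to at most $Ns$. By concavity, they contribute at
most
\[
CN\log N\cdot\Lambda\Big(\frac{\sqrt{2/j}}{\log N}\Big)
=O\Big(\frac{N\log j}{\sqrt j}\Big)=o(N).
\]
The number of bands is bounded, so \eqref{eq:hidden} follows. \qed

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:mask}.}
We compare two mutual informations, as in the analysis of the wire-tap channel
(Wyner, 1975). By the chain rule,
\[
\MI(x_{<n};Z^*)=\MI(x_{<n},\zeta_{<n};Z^*)-\MI(\zeta_{<n};Z^*\mid x_{<n}).
\]
The variable $Z^*$ depends on $(x_{<n},\zeta_{<n})$ only through the digits
$\zeta_i+cx_i$. Lemma \ref{lem:info}, applied to these digits, bounds the first
term on the right by $n\log(1/\rho)$. For the second, put
$R=c\sum_{i\ge0}b^ix_{n+i}$ and $Z'=\sum_{i\ge0}b^i\zeta_{n+i}$. Data processing
gives
\begin{align*}
\MI(\zeta_{<n};Z^*\mid x_{<n})
&=\MI(\zeta_{<n};Z^\zeta+b^nR)\ \ge\ \MI(\zeta_{<n};Z^\zeta+b^nR+b^nU)\\
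&=\Hd(Z^\zeta+b^nR+b^nU)-\Hd\big(b^n(Z'+R+U)\big)\\
&\ge f(\rho^n)+n\log(1/\rho)-C .
\end{align*}
By hypothesis and Lemma \ref{lem:info}, $f(\rho^n)=o(n)$. Since the $x_i$ are
independent,
\[
\sum_{i<n}\MI(x_i;Z^*)\le\MI(x_{<n};Z^*)\le C-f(\rho^n)=o(n).
\]
Truncating $x_i$ at level $K$ and applying Pinsker's inequality yields
\[
\|\EE[x_i\mid Z^*]\|_2^2\le4K^2\MI(x_i;Z^*)+2\EE[x_0^2\one\{|x_0|>K\}].
\]
Average over $i<n$, and let first $n$ and then $K$ tend to infinity. \qed

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:clt}.}
This is a reversed-time variant of the blocking arguments in Dedecker and
Merlev\`ede (2002) and Wu and Woodroofe (2004). By the Cram\'er--Wold device we
may take $g$ scalar with variance one. Fix $L$ and put $m=\lfloor n/L\rfloor$. Let
$V_1=m^{-1/2}\EE[G_m\mid e_0,\dots,e_{m-1}]$, and let $V_2,\dots,V_L$ be its
translates to the following blocks of length $m$. These variables are i.i.d.\ and
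centered. By orthogonality,
\[
\|V_1-G_m/\sqrt m\|_2^2=\frac1m\sum_{d=1}^m\|g_0-\EE[g_0\mid e_0,\dots,e_{d-1}]\|_2^2\to0 .
\]
Consequently $G_n/\sqrt n=L^{-1/2}\sum_lV_l+o_p(1)$ and
$\|\EE[V_1\mid Z_0]\|_1\to0$. The central limit theorem for stationary ergodic
martingale differences gives $V_1\overset d\to N(0,1)$. As $\EE V_1^2\to1$, the
squares $V_1^2$ are uniformly integrable.

Fix $x\in\R$ and put $t=x/\sqrt L$, $\varphi=\EE e^{itV_1}$,
$R_l=e^{itV_l}-\varphi-itV_l$ and $\Pi_l=e^{it(V_1+\dots+V_l)}$. Then
$\varphi^L\to e^{-x^2/2}$ and
\[
\Pi_L-\varphi^L=\sum_{l=1}^L\varphi^{L-l}\Pi_{l-1}R_l
+it\sum_{l=1}^L\varphi^{L-l}\Pi_{l-1}V_l .
\]
The terms of the first sum are orthogonal, and
$\limsup_n\EE|R_l|^2\le3t^4/4$ by uniform integrability. So this sum has $L^2$
norm at most $x^2/\sqrt L+o(1)$.

For the second sum, put $k=(l-1)m$. Both $Z_0$ and $\Pi_{l-1}$ are functions of
$(e_{<k},Z_k)$, and $\EE[V_l\mid e_{<k},Z_k]=\EE[V_l\mid Z_k]$. Hence
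\[
\|\EE[\Pi_{l-1}V_l\mid Z_0]\|_1\le\|\EE[V_l\mid Z_k]\|_1=\|\EE[V_1\mid Z_0]\|_1\to0 .
\]
Letting $L\to\infty$, we find that $\EE[e^{ixG_n/\sqrt n}\mid Z_0]\to e^{-x^2/2}$
in $L^1$ for every $x$. Every subsequence then has a further subsequence along
which, almost surely, the convergence holds for almost all $x$. L\'evy's
continuity theorem completes the proof. \qed

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:char}.}
The argument follows the entropy criterion for boundaries of random walks
(Kaimanovich and Vershik, 1983). Put $Y_n=\sum_{k<n}\beta^ke_k$. If an integer
polynomial $\sum_{k<n}d_kz^k$ vanishes at $\beta$, then by Gauss's lemma it equals
$P(z)\sum_lr_lz^l$ with integers $r_l$. Hence
$\sum_kd_kw_k=\sum_lr_l(Pw)_l\in2\pi\Z$ for $w\in\mathcal W$. This shows that
$\exp(i\sum_{k<n}w_ke_k)$ is a function of $Y_n$.

Let $\hat Z_k$ consist of $Z_k$ together with the variables
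$\exp(i\sum_{j\ge0}w_je_{k+j})$, $w\in\mathcal W$. Since $\mathcal W$ is shift
invariant, $\hat Z_k$ and $\hat Z_{k+1}$ determine each other given $e_k$. The
chain rule therefore gives $\MI(e_{<n};\hat Z_0)=n\MI(e_0;\hat Z_0)$. On the other
hand, $\hat Z_0$ is a function of $(Y_n,\hat Z_n)$, and $\hat Z_n$ is independent
of $e_{<n}$. So $\MI(e_{<n};\hat Z_0)\le H(Y_n)$. By Lemma \ref{lem:formula},
\[
\MI(e_0;\hat Z_0)\le h=\MI(e_0;Z_0).
\]
It follows that $\MI(e_{<n};\hat Z_0\mid Z_0)=0$ for every $n$. Given $Z_0$, the
variable $\hat Z_0$ is thus independent of the whole sequence $(e_k)_{k\ge0}$, of
which it is a function. It is therefore almost surely a function of $Z_0$. \qed

\bigskip\noindent\textbf{Proof of Lemma \ref{lem:B}.}
For $a\in\R$ and $k\in\Z$, let $\tilde w_k\in[-\pi,\pi)$ be congruent to
$a\beta^k$ modulo $2\pi$. As $P(\beta)=0$, the entries of $P\tilde w$ lie in
$2\pi\Z$. For $N\ge2$, put
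\[
w=P^{-1}(\one_{[1,N]}P\tilde w)\in\mathcal W .
\]
The sequence $P(w-\one_{[1,N]}\tilde w)$ has at most $2d$ nonzero entries, each
bounded by a constant. Hence $\|w-\one_{[1,N]}\tilde w\|_{\ell^1}\le C$. Because
$B$ is Lipschitz,
\begin{equation}\label{eq:cut}
\Big|B(w)-\sum_{1\le s<t\le N}\beta^{t-s}u(a\beta^s)u(a\beta^t)\Big|\le C,
\end{equation}
where $C$ depends on neither $a$ nor $N$.

By Assumption 4.a, $zG'(z)/G(z)$ is analytic in the unit disc, continuous on its
closure, and zero at the origin. Thus $u(x)+\lambda$ is a uniform limit of linear
combinations of the functions $e^{imx}$, $m\ge1$. Since $\beta>0$, all the
resulting frequencies in $u(a\beta^s)u(a\beta^t)-\lambda^2$ are positive, and
\[
\lim_{R\to\infty}\frac1R\int_0^Ru(a\beta^s)u(a\beta^t)\,da=\lambda^2 .
\]
The average over $a$ of the sum in \eqref{eq:cut} therefore converges to
$\lambda^2\sum_{1\le s<t\le N}\beta^{t-s}\ge\lambda^2\beta(N-1)$. For large $N$
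this exceeds $C$, so $B(w)\ne0$ for some $a$. \qed

\subsection{Proofs of Corollary 1 and Remark \ref{rem:crit}}

\noindent\textbf{Proof of Corollary 1.}
For lattice innovations, an overlap makes $\beta$ a root of a nonzero integer
polynomial. So there are no overlaps for transcendental $\beta$, and
$h=H(\varepsilon_0)$. Statements 1 and 2 now follow from Theorems 1 and 3.

For statement 3 it suffices to show $h\le\chi$, which we do by Garsia's
separation argument. Let $Q\in\mathcal P_n$ with $Q(\beta)\ne0$. Then
$\beta^{-(n-1)}Q(\beta)$ is a nonzero algebraic integer whose other conjugates are
bounded by a constant depending only on $\beta$ and $K$. Its norm is at least one
in modulus, so $|Q(\beta)|\ge c_K\beta^n$ with $c_K>0$. Given
$(e_k\one\{|e_k|>K\})_{k<n}$, the possible values of $Y_n=\sum_{k<n}\beta^ke_k$
are thus $c_K\beta^n$-separated and lie in an interval of length $2K/(1-\beta)$.
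With $\eta_K$ as in the proof of Lemma \ref{lem:formula}, we obtain
$H(Y_n)\le n\eta_K+n\chi+O(1)$. Divide by $n$, and let first $n$ and then $K$ tend
to infinity. \qed

\bigskip\noindent\textbf{Proof of Remark \ref{rem:crit}.}
The bound $h\le\chi$ was just proved, and Corollary 1 gives the failure for
success probabilities below $1/2$. For probability $1/2$, write each $e_k$ as the
sum of two independent centered fair coins. In the proof of Theorem 1, split
$e_ke_{k+j}$ into four products of coins. For one product and one residue $a$, let
$y_i$ and $x_i$ be the two coin sequences involved, and let $\zeta_i$ collect all
remaining coins of the $i$th block, with their weights. At least one coin remains
at every date. So $Z^\zeta$ is a uniform variable plus an independent term, and
$f$ is bounded below. Lemma \ref{lem:info} gives $\iota(\zeta,b)=\log(1/\rho)$,
and the rest of that proof applies unchanged. \qed

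\end{document}
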